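# Critical Discount Factors for Inventory Management with Periodic and Controlled Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In inventory problems with resets, the whole stock may be discarded in any period and must be discarded by age $k$. Lee, Mintz, Aswani, Shen, and Yang proved that a four-threshold policy is optimal when the discount factor is small, and left open how far this restriction can be relaxed. We study that question under their assumptions. The stage cost has curvature at least $m$ and absolute slope at most $\kappa$, the reset cost is concave with slope in $[0,\eta]$, the demand density is $L$-Lipschitz and at most $P$, and the capacity is $C$.

Let $k\ge3$ and let the unit ordering cost be below $\kappa$. Consider the largest discount factor, capped at one, that guarantees the structure for all instances with given $m,\kappa,\eta,P$ and product $LC>0$. We show that it equals $m/(P(\eta+2\kappa))$ if $LC\ge3P$ and $m/(\eta LC+\kappa P)$ if $LC\le P/2$. In between, we determine it within a factor of two. In the two exact ranges, infinitely many thresholds can be needed at every larger discount factor. We also find the exact critical value for the water storage model, in terms of its costs and the extreme values of the density. Finally, when the constants are unrestricted, threshold policies can lose an unbounded factor at every positive discount factor.

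*Key words:* inventory theory and control, dynamic programming, reset control, threshold policies

## 1. Introduction

Structural results make inventory models usable. Once an $(s,S)$ policy is known to be optimal, a decision rule on a continuum of states reduces to two numbers. Such results usually rest on a convexity property that survives each step of dynamic programming. An option to discard all stock disrupts this argument, because it introduces concave kinks into the value function.

Lee et al. (2022) handle these kinks by observing that random demand smooths them. If the future is discounted heavily enough, the curvature of the stage cost outweighs what remains of them, and a four-threshold policy is optimal. With age-independent constants, unit ordering cost $c$, and $k\ge2$, their condition on the discount factor $\gamma$ is

$$\gamma\le\frac{m}{(LC+P)(\eta+c+\kappa)+m}.\tag{1}$$

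They suggest that the condition is slightly conservative and leave its relaxation open. In this paper, we weaken it and construct instances showing where any further weakening must stop.

### 1.1. Applications

Lee et al. give two applications. In the first, a household with intermittent water supply decides how much water to add to a tank and when to flush it. In the second, a retailer decides how much to order and when to replace an entire product line. In both, a policy with few thresholds can be communicated as a short table, so it matters when such a table is guaranteed to be optimal.

### 1.2. Related Literature

Mintz et al. (2017) introduced the reset model, derived its dynamic programming equations, and observed threshold policies numerically. Lee et al. (2022) is the closest work. We take from it the idea of offsetting smoothed kinks by strong convexity, and the argument that leads from convexity to four thresholds. All comparisons refer to its arXiv version; we have not checked them against the journal text.

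Without resets, Scarf (1960) proved the optimality of $(s,S)$ policies using $K$-convexity. Other nonconvex costs have been handled by restricting the shape of the demand density (Porteus 1971, Aneja and Noori 1987). Oh and Özer (2016) study threshold rules for stopping problems with additional decisions, and Ozyoruk et al. (2021) study such a problem for end-of-life inventory. Our question is how much can be guaranteed from bounds on slopes, curvature, and density, with no shape restriction on demand.

### 1.3. Outline and Contributions

Section 2 gives the model, and Section 3 contains four results.

- **Theorem 1** gives a sufficient condition that does not involve $L$.
- **Theorem 2** determines the best possible replacement for (1), exactly when $LC\le P/2$ or $LC\ge3P$, and within a factor of two otherwise. It assumes $k\ge3$ and $c<\kappa$. Its counterexamples realize arbitrary patterns of resetting and keeping on an interval of stock levels.
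- **Theorem 3** gives the exact critical discount factor for the water storage model.
- **Theorem 4** shows that, with unrestricted constants, threshold policies have no approximation guarantee.

Section 4 concludes. Complete proofs are in the appendices.

## 2. Reset Control Formulation and Applications

The state consists of the stock $x\in[0,C]$ and the age $t\in\{0,\dots,k\}$. In each period, the decision-maker may first pay $R_t(x)$ to reset the state to $(0,0)$, and must do so if $t=k$. From the resulting state $(x,t)$, the stock is raised to some $z\in[x,C]$ at cost
$$c(z-x)+K\mathbf 1(z>x)+H_t(z).$$
A demand $w$ then arrives, and the next state is $((z-w)^+,t+1)$. Demands are i.i.d. with density $f$ and distribution function $F$. Costs are nonnegative and are discounted by $\gamma\in[0,1)$.

### 2.1. Example: Water Storage Problem

Here $K=0$ and $R_t(x)=c_rx$. Shortage costs $p$ per unit, and consuming water of age $t$ costs $q(t)$ per unit, where $q$ is nonnegative and nondecreasing. Thus
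$$H_t(z)=p\,\mathbb E w-a_t\,\mathbb E\min(z,w),\qquad a_t=p-q(t)>0.$$

### 2.2. Example: Retail Management Problem

Here $K$ is the fixed ordering cost, $R_t(x)=k_r+c_rx$, and
$$H_t(z)=p\,\mathbb E(w-z)^++q\,\mathbb E(z-w)^+.$$

## 3. Structural Results

Let $J_t(x)$ be the optimal cost-to-go, and let $v$ be its value at the reset state. Define

$$\begin{aligned}
U_t(z)&=\mathbb E J_t((z-w)^+), & N_t(z)&=H_t(z)+\gamma U_{t+1}(z),\\
G_t(z)&=cz+N_t(z), & W_t(x)&=\min_{z\in[x,C]}\{K\mathbf 1(z>x)+G_t(z)\}-cx.
\end{aligned}$$

**Proposition 1 (Mintz et al. 2017).** *The optimal costs satisfy*
$$J_k=v+R_k,\qquad J_t=\min\{v+R_t,\,W_t\}\quad(t<k),\qquad v=W_0(0).\tag{2}$$

After substituting for $v$, the right side of (2) is a $\gamma$-contraction, so its bounded solution is unique.

A *four-threshold policy* acts as follows at each age $t<k$. It keeps the stock on an interval, possibly empty, with endpoints $\sigma_t$ and $\Sigma_t$. On that interval, it orders up to $S_t$ when $x<s_t$ and orders nothing otherwise. Outside the interval, it resets and orders a fixed amount $\varphi$.

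### 3.1. Technical Assumptions

Together with the dynamics and capacity constraint above, the following are Assumptions A1–A5 of Lee et al. They are in force throughout.

**Assumption 1.** *The constants $c,K$ are nonnegative. Each $H_t$ is twice differentiable on $[0,C]$, with $|H_t'|\le\kappa_t$ and $H_t''\ge m_t>0$.*

**Assumption 2.** *Each $R_t$ is concave and has a Lipschitz derivative, with $0\le R_t'\le\eta_t$.*

**Assumption 3.** *Demand is nonnegative. On $[0,\infty)$, its density is $L$-Lipschitz and at most $P$.*

We also let $\alpha_t,\beta_t\ge0$ be any numbers with $-\alpha_t\le H_t'\le\beta_t$; one may always take both equal to $\kappa_t$. We write $\bar f$ and $\underline f$ for the maximum and minimum of $f$ on $[0,C]$, and put $\Delta=\bar f-\underline f$. Then $\bar f\le P$ and $\Delta\le\min\{P,LC\}$.

### 3.2. Proof Technique

Call a function on $[0,C]$ *regular* if it is a difference of two Lipschitz convex functions. Derivatives of such functions are right derivatives on $[0,C)$. If $J_t$ is regular, define the signed measure $\mu_t$ on $[0,C)$ by $\mu_t([0,x])=J_t'(x)$. By Lemma 1 in Appendix B, $U_t''$ equals almost everywhere
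$$(f*\mu_t)(z)=\int_{[0,z]}f(z-y)\,\mu_t(dy).$$

We must bound this quantity from below. Its negative values are controlled by how far the slope of $J_t$ rises, and these rises can accumulate over periods. To measure them, let $\mathcal G$ be the set of Borel functions $g:[0,C)\to[0,\Delta]$ with $\int g\le\bar fC-F(C)$. For a nonnegative measure $\nu$, put
$$\|\nu\|=\sup_{g\in\mathcal G}\int g\,d\nu.$$

This is a version of the classical $K$-functional for $(L^1,L^\infty)$ (Bennett and Sharpley 1988). The bound on $\int g$ is chosen so that strong convexity cancels the contribution inherited from the next period.

### 3.3. A Weaker Condition for the Optimal Policy Structure

We first analyze one step of the recursion. Here $\delta_x$ denotes a unit mass at $x$.

**Proposition 2.** *Suppose that $J_{t+1}$ is regular and $\gamma(f*\mu_{t+1})\ge-m_t$ on $[0,C)$. Then $N_t$ is convex, a four-threshold rule is optimal at age $t$, and $J_t$ is regular. Moreover:*

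1. *$J_t'(x)\in\{R_t'(x),-c,N_t'(x)\}$ and $J_t'(x)\ge-\alpha_t$ for all $x$.*
2. *$\mu_t^+\le J_t'(0)^+\delta_0+dN_t'$.*
3. *If $J_t'(z)<0$, then $(f*\mu_t)(z)\ge-(\eta_t\Delta+\alpha_t\bar f)$.*

The proof is in Appendix A. Its main observation is that $J_t-N_t$ is concave, so ordering and resetting add no positive curvature.

**Theorem 1.** *Let $\Lambda_k=\eta_k\Delta$, and let $\Lambda_t=\eta_t\Delta+(\alpha_t+\beta_t)\bar f$ for $t<k$. If $\gamma\Lambda_{t+1}\le m_t$ for $t=0,\dots,k-1$, then a four-threshold policy is optimal.*

The proof in Appendix A establishes the recursion
$$\|\mu_t^+\|\le\Lambda_t+F(C)\big(\gamma\|\mu_{t+1}^+\|-m_t\big).\tag{3}$$
By induction, the last term is nonpositive, so nothing accumulates.

### 3.4. The Critical Discount Factor

Fix positive numbers $m,\kappa,\eta,P,\ell$, a unit cost $c\in[0,\kappa)$, and $k\ge3$. Let $\mathcal C$ be the class of instances with these $c$ and $k$ that satisfy the assumptions with $m_t=m$, $\kappa_t=\kappa$, $\eta_t=\eta$, density bound $P$, and $LC=\ell$. This fixes every quantity that enters (1). The capacity and the fixed cost $K$ may vary within the class.

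With $\ell_0=\min\{\ell,P\}$, define
$$\overline\Lambda=\eta\ell_0+\kappa\max\{P,2\ell_0\},\qquad
\underline\Lambda=\begin{cases}\eta\ell_0+\kappa P,&\ell<3P,\\ (\eta+2\kappa)P,&\ell\ge3P.\end{cases}$$

**Theorem 2.** *Let $\gamma\in[0,1)$.*

1. *If $\gamma\overline\Lambda\le m$, every instance in $\mathcal C$ has an optimal four-threshold policy.*
2. *If $\gamma\underline\Lambda>m$, there are a capacity $C$ and a nonempty open interval $I\subset(0,C)$ such that, for any disjoint open sets $A,B\subset I$, some instance in $\mathcal C$ with capacity $C$ has the following properties.*
   - *At age 1, resetting is strictly better than not resetting on $A$, and strictly worse on $B$.*
   - *The optimal order from the reset state is unique, and the stock one period later has positive density on $I$.*

The two parts match when $\ell\le P/2$ or $\ell\ge3P$, and $\overline\Lambda<2\underline\Lambda$ always. Since $\overline\Lambda\le(\ell+P)(\eta+\kappa)$, the bound $m/\overline\Lambda$ is strictly larger than (1). Since $\overline\Lambda\le2P(\eta+\kappa)$, it is larger by a factor of at least $(1+\ell/P)/2$.

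We sketch the construction for $\ell\ge3P$. The slope of $J_2$ is made to pass approximately through $\eta,-\kappa,\kappa,0$, so its two downward jumps total $\eta+2\kappa$. From stock levels in $I$, the density gives weight close to $P$ to both downward jumps and almost none to the upward jumps. Hence $\gamma U_2''<-m$ on $I$. An admissible stage cost can then cancel $\gamma U_2$ exactly, and a small perturbation decides where to reset.

In particular, let $A$ and $B$ consist of infinitely many alternating intervals. A policy whose reset set at age 1 is a finite union of intervals then takes a strictly suboptimal action with positive probability. No such policy is optimal, even when the system starts from the reset state.

### 3.5. Policy Structure for Water Storage and Retail Management Problems

In the retail problem with $\underline f>0$, we may take $\alpha_t=p$, $\beta_t=q$, $\eta_t=c_r$, and $m_t=(p+q)\underline f$. Theorem 1 gives the four-threshold structure whenever
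$$\gamma\le\frac{(p+q)\underline f}{c_r\Delta+(p+q)\bar f}.$$
This covers every $\gamma<1$ if the density is constant on $[0,C]$. For the water problem, we have an exact answer.

**Theorem 3.** *Consider water storage problems with $a:=a_{k-1}>c\ge0$, $c_r>0$, and $\underline f>0$. A four-threshold policy is optimal if*
$$\gamma\,(c_r\Delta+c\bar f)\le a\underline f.\tag{4}$$
*Conversely, take any $a>c\ge0$, $c_r>0$, $\bar f\ge\underline f>0$, and $\gamma<1$ that violate (4), and any $n$. There is an instance with these parameters and $k=3$ in which every policy that is optimal from the reset state uses at least $n$ different order-up-to levels at age 1.*

For the converse, we place the reset threshold at age 2 just below the order-up-to level. Oscillations of the density near zero then produce many local minima of $G_1$.

These instances have $a_0>a_1=a_2=a$, so the hypothesis of Theorem 1 reads $\gamma(c_r\Delta+a\bar f)\le a\underline f$. This is the limit of (4) as $c\uparrow a$. Thus the bound in Theorem 1 is approached within the water model itself.

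### 3.6. The Cost of Threshold Policies

One might hope to remove the discount condition by settling for approximate optimality. The assumptions do not allow this.

**Theorem 4.** *For every $\gamma\in(0,1)$, integer $n\ge1$, and $D>0$, there is an instance satisfying Assumptions 1–3, with $k=2$ and $c=K=0$, that has the following property. Every stationary policy whose reset set at age 1 is a union of at most $n$ intervals costs more than $Dv$ from the reset state.*

The case $n=2$ includes all four-threshold policies. The proof uses two concave reset costs that alternately dominate each other on widely separated scales. The constants in the assumptions depend on $\gamma$, $n$, and $D$.

## 4. Conclusion

Condition (1) can be conservative by an arbitrarily large factor, but it cannot be removed. For $k\ge3$, $c<\kappa$, and $LC\ge3P$, its best replacement in the same constants is $\gamma\le m/(P(\eta+2\kappa))$. Four thresholds suffice up to that value, and no finite number suffices in general above it.

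These are worst-case statements, and particular demand families may allow larger discount factors. The instances in Theorem 2 use a small capacity and age-dependent stage costs. We have not closed the factor-of-two gap for $P/2<LC<3P$, and we do not claim that the retail bound is sharp.

## Appendix A: Proofs of the Proposition and Theorems

### Proof of Proposition 2

By Lemma 1, $N_t$ is continuously differentiable, $N_t'(0)=H_t'(0)$, and
$$dN_t'=dH_t'+\gamma(f*\mu_{t+1})\,dz\ge0.$$
So $N_t$ is convex and $N_t'\ge-\alpha_t$. Let $S$ minimize $G_t$. Then
$$W_t(x)-N_t(x)=\min\{0,\;K+G_t(S)-G_t(\min\{x,S\})\}.$$
This function is concave and nondecreasing. Let $s$ be its first zero. Without a reset, it is optimal to order up to $S$ when $x<s$ and to order nothing otherwise.

The function $W_t$ has slope $-c$ on $[0,s)$ and equals $N_t$ on $[s,C]$. Hence $W_t-R_t$ is continuous, nonincreasing on $[0,s]$, and convex on $[s,C]$. Its sublevel set $\{W_t-R_t\le v\}$ is therefore an interval, which gives the four-threshold rule.

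Next,
$$J_t-N_t=\min\{v+R_t-N_t,\;W_t-N_t\}$$
is Lipschitz and concave. Thus $J_t$ is regular, and $\mu_t\le dN_t'$ on $(0,C)$. This proves part 2. At each point, $J_t'$ equals $R_t'\ge0$ or $W_t'$. Also $W_t'\in\{-c,N_t'\}$ and $W_t'\ge N_t'$. This proves part 1.

Finally, suppose that $J_t'(z)<0$. Then
$$J_t'(z)=W_t'(z)\ge N_t'(z)\ge N_t'(0)\ge-\alpha_t.$$
In particular, $N_t'(0)<0$, so $J_t'(0)^+\le\eta_t$. Part 2 gives $\mu_t^+([0,z])\le\eta_t+J_t'(z)+\alpha_t$. Using (B2), $\Delta\le\bar f$, and $J_t'(z)+\alpha_t\ge0$, we obtain
$$(f*\mu_t)(z)\ge\bar fJ_t'(z)-\eta_t\Delta-\bar f\big(J_t'(z)+\alpha_t\big)=-\eta_t\Delta-\alpha_t\bar f.\qquad\square$$

### Proof of Theorem 1

We show by backward induction that $J_t$ is regular and
$$\|\mu_t^+\|\le\Lambda_t,\qquad f*\mu_t\ge-\Lambda_t.\tag{A1}$$
For $t=k$, we have $\mu_k^+=R_k'(0)\delta_0$, which gives the first inequality. The second follows from (B2) and $J_k'\ge0$.

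Suppose that the claim holds at $t+1$. Then Proposition 2 applies. Parts 1 and 2 give
$$\mu_t^+\le\big(\eta_t+H_t'(0)^+\big)\delta_0+dH_t'+\gamma(f*\mu_{t+1}^+)\,dz.$$
The measure $dH_t'-m_t\,dz$ is nonnegative. Hence, for $g\in\mathcal G$,
$$\begin{aligned}
\int g\,dH_t'&\le m_t\big(\bar fC-F(C)\big)+\bar f\big(H_t'(C)-H_t'(0)-m_tC\big)\\
&=\bar f\big(H_t'(C)-H_t'(0)\big)-m_tF(C).
\end{aligned}$$
The atom contributes at most $\eta_t\Delta+\bar fH_t'(0)^+$. By Lemma 2, the convolution contributes at most $\gamma F(C)\|\mu_{t+1}^+\|$. Since
$$H_t'(0)^++H_t'(C)-H_t'(0)\le\alpha_t+\beta_t,$$
adding the three bounds gives (3). Therefore $\|\mu_t^+\|\le\Lambda_t$.

Where $J_t'(z)\ge0$, the second inequality in (A1) now follows from (B2). Elsewhere it follows from part 3 of Proposition 2. This completes the induction, and Proposition 2 gives the policy structure at every age. $\square$

### Proof of Theorem 2, Part 1

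If $\ell\ge P$, then $\overline\Lambda=(\eta+2\kappa)P$, and Theorem 1 applies with $\alpha_t=\beta_t=\kappa$.

Suppose that $\ell<P$, and put $e(y)=1-\gamma P(C-y)\le1$. We show by backward induction that $J_t$ is regular and
$$J_t'\le\eta+2\kappa e^+,\qquad f*\mu_t\ge-\overline\Lambda.$$
For $t=k$, we have $J_k'\le\eta$ and $f*\mu_k\ge-\eta\Delta$, as above.

If the claim holds at $t+1$, then Proposition 2 applies at $t$. Since $m\ge\gamma\kappa P$,
$$H_t'(y)\le\kappa-m(C-y)\le\kappa e(y).$$
By Lemma 1,
$$\gamma U_{t+1}'(y)\le\eta+2\gamma\kappa P\int_0^ye^+\le\eta+\kappa\big(e(y)^+\big)^2.$$
Thus $N_t'\le\eta+2\kappa e^+$. Part 1 of Proposition 2 gives the same upper bound for $J_t'$, and also $|J_t'|\le\eta+2\kappa$.

If $J_t'(z)\ge0$, then (B1) gives $(f*\mu_t)(z)\ge-\ell(\eta+2\kappa)$. Otherwise, part 3 of Proposition 2 gives $(f*\mu_t)(z)\ge-(\eta\ell+\kappa P)$. Both bounds are at least $-\overline\Lambda$. $\square$

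### Proof of Theorem 2, Part 2

By Lemma 3, we may construct the instance with $v=0$ and allow $H_t$ to have either sign, provided that $W_0(0)=0$.

**Step 1: A template on $[0,1]$.** Let $\theta\in(0,1/3)$.

- If $\ell\ge3P$, put $\sigma=\rho=(1-\theta)/3$. Let $\hat f$ interpolate linearly the values $P,0,P,0$ at $0,\frac13,\frac23,1$.
- If $\ell<3P$, put $\sigma=1-\theta$ and $\rho=1$. Let $\hat f(w)=P-\ell_0w$.

In both cases, $\hat f$ is $\ell$-Lipschitz, takes values in $[0,P]$, and is positive on $[0,\theta]$. Define
$$r(x)=\eta\min\{x,\sigma\},\qquad h(x)=\eta\sigma+\kappa(|x-\sigma-\rho|-\rho),\qquad d=\min\{r,h\}.$$
On $[0,\infty)$, the slopes of $d$ are successively $\eta,-\kappa,\kappa,0$, with breakpoints $\sigma,\sigma+\rho,\sigma+2\rho$. The functions $r$ and $h$ agree only at $\sigma$ and $\sigma+2\rho$.

For $z\in(1-\theta,1)$, put
$$Q(z)=\hat f(0)d'(z)+\int_0^z\hat f'(z-y)d'(y)\,dy.$$
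Integration by parts gives, in the two cases respectively,
$$\begin{aligned}
Q(z)&=\eta\hat f(z)-(\eta+\kappa)\hat f(z-\sigma)+2\kappa\hat f(z-2\sigma)-\kappa\hat f(z-3\sigma),\\
Q(z)&=\eta\hat f(z)-(\eta+\kappa)\hat f(z-\sigma).
\end{aligned}$$
In both cases $Q=-\underline\Lambda+O(\theta)$. Fix $\theta$ and a nondegenerate compact interval $\hat I\subset(1-\theta,1)$ such that $\gamma Q<-m$ on $\hat I$.

**Step 2: Scaling.** For small $\varepsilon>0$, set
$$C=\varepsilon,\qquad L=\ell/\varepsilon,\qquad K=(\kappa-c)\varepsilon/2.$$
Let $f(w)=\hat f(w/\varepsilon)$ on $[0,\varepsilon]$, and continue $f$ down to zero with slope $-L$. This uses mass $O(\varepsilon)$. Place the remaining mass farther right in a triangle that is wide enough to satisfy Assumption 3.

At every age, use the reset cost $R(x)=\varepsilon r_\varepsilon(x/\varepsilon)$, where
$$r_\varepsilon(0)=0,\qquad r_\varepsilon'(x)=\eta\min\{1,(\sigma-x)^+/\varepsilon\}.$$
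It satisfies Assumption 2 and is constant on $\varepsilon\hat I$.

For $3\le t<k$, let $H_t(z)=\eta\varepsilon+mz^2/2$. Since $0\le R\le\eta\varepsilon$, resetting is optimal at these ages. Thus $J_3=R$ for every $k\ge3$. In particular, $U_3(0)=0$ and $0\le U_3'\le\eta P\varepsilon$.

**Step 3: Age 2.** Let $H_2(x)=\varepsilon h_\varepsilon(x/\varepsilon)$, where
$$h_\varepsilon(x)=\eta\sigma+(\kappa-m\varepsilon)\Big(\sqrt{(x-\sigma-\rho)^2+\varepsilon^2}-\rho\Big)+\tfrac12m\varepsilon x^2.$$
For $m\varepsilon\le\kappa$, we have $|H_2'|\le\kappa$ and $H_2''\ge m$.

Put $n_\varepsilon(x)=N_2(\varepsilon x)/\varepsilon$. As $\varepsilon\to0$, we have $n_\varepsilon\to h$ and $r_\varepsilon\to r$ uniformly on $[0,1]$. Their derivatives are bounded and converge uniformly on compact sets that avoid the breakpoints.

On $[0,1]$, we have $c+d'\ge0$ except on an interval of length at most $1/3$, where $c+d'=c-\kappa$. Therefore the cost of ordering from $\varepsilon x$ up to $\varepsilon z$, divided by $\varepsilon$, is at least
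$$\tfrac12(\kappa-c)+c(z-x)+d(z)-o(1)\ge d(x)+\tfrac16(\kappa-c)-o(1).$$
This exceeds $\min\{r_\varepsilon(x),n_\varepsilon(x)\}$ for small $\varepsilon$, uniformly in $x$ and $z$. Hence
$$J_2(\varepsilon x)=\varepsilon\min\{r_\varepsilon(x),n_\varepsilon(x)\}.$$

It follows that $J_2'(\varepsilon x)\to d'(x)$ boundedly, in $L^1[0,1]$, and uniformly on $\hat I$. For small $\varepsilon$, $J_2'$ is also continuous near $\varepsilon\hat I$. By (B1), for $z\in\hat I$,
$$U_2''(\varepsilon z)=\hat f(0)J_2'(\varepsilon z)+\int_0^z\hat f'(z-y)J_2'(\varepsilon y)\,dy.$$
This function is continuous and converges uniformly to $Q$. So $\gamma U_2''<-m$ on $\varepsilon\hat I$ for small $\varepsilon$. Also $U_2'=O(\varepsilon)$ on $[0,\varepsilon]$ by Lemma 1. Let $I$ be the interior of $\varepsilon\hat I$.

**Step 4: Age 1.** Every open subset of the line is the positivity set of a nonnegative smooth function. We can therefore choose a smooth $\psi$ that is positive on $A$ and negative on $B$. Scale it so that $|\psi'|,|\psi''|\le\varepsilon$ and $\psi''-\gamma U_2''\ge m$ on $\varepsilon\hat I$. Define
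$$H_1=R-\gamma U_2+\psi\qquad\text{on }\varepsilon\hat I,$$
and extend $H_1$ to $[0,\varepsilon]$ by its second-order Taylor polynomials at the two endpoints.

Then $H_1$ is twice continuously differentiable, $m\le H_1''=O(1)$, and $H_1'=O(\varepsilon)$. Thus Assumption 1 holds for small $\varepsilon$. Since $N_1'=O(\varepsilon)$, the function $N_1$ varies by $O(\varepsilon^2)<K$ on $[0,\varepsilon]$. Hence $W_1=N_1$, and
$$W_1-R=\psi\qquad\text{on }I.$$
This is the required pattern of reset decisions.

**Step 5: Age 0.** Let $H_0(z)=b-\kappa z+mz^2/2$, which satisfies Assumption 1. The slope of $J_1=\min\{R,N_1\}$ is bounded independently of $\varepsilon$, so $G_0'=c-\kappa+O(\varepsilon)<0$. Moreover,
$$G_0(0)-G_0(\varepsilon)=(\kappa-c)\varepsilon+O(\varepsilon^2)>K.$$
The unique optimal order from the reset state is therefore $\varphi=\varepsilon$. The next stock has density $f(\varepsilon-x)>0$ on $I$. Choose $b$ so that $W_0(0)=0$.

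All estimates are independent of $A$ and $B$, so one sufficiently small $\varepsilon$ works for every such pair. $\square$

### Proof of Theorem 3

**Sufficiency.** We show by backward induction that $J_t$ is regular and
$$J_t'\le c_r,\qquad f*\mu_t\ge-(c_r\Delta+c\bar f).$$
This holds at $t=k$, where $\mu_k=c_r\delta_0$. Suppose that it holds at $t+1$. Since $H_t''=a_tf\ge a\underline f$, condition (4) allows us to apply Proposition 2.

Since $H_t'\le0$, we have $N_t'\le\gamma c_r$. Since $K=0$, the function $W_t'=\max\{-c,N_t'\}$ is nondecreasing, with values in $[-c,c_r)$. Thus $W_t(x)-c_rx$ is strictly decreasing. For some $\sigma\in[0,C]$, it follows that $J_t'=c_r$ on $[0,\sigma)$ and $J_t'=W_t'$ on $[\sigma,C)$.

If $\sigma>0$, then $\mu_t\ge c_r\delta_0-(c_r+c)\delta_\sigma$. If $\sigma=0$, then $\mu_t\ge-c\delta_0$. In either case $f*\mu_t\ge c_r\underline f-(c_r+c)\bar f$, as required.

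**Converse, Step 1: The density.** Put
$$b=\underline f,\qquad\lambda=(a+\gamma c_r)b,\qquad\omega=\gamma(c+c_r).$$
The violation of (4), together with $a>c$, gives
$$\lambda-\omega\bar f<0<\lambda-\omega b.$$

Choose a smooth function $\Gamma$ on $[0,\infty)$, with $\Gamma'$ between these two numbers, as follows. On $[0,(2n+1)\pi]$, let $\Gamma(y)=\xi(\frac12-\cos y)$ for a small $\xi>0$. Beyond this interval, keep $\Gamma$ positive, let $\Gamma'$ briefly reach $\lambda-\omega\bar f$, and let $\Gamma'=\lambda-\omega b$ from some $T$ onward.

Let $S^\circ=(a-c)/\lambda<1/b$, and fix $C\in(S^\circ,1/b)$. For small $\varepsilon>0$, define
$$f(w)=\frac{\lambda-\Gamma'(w/\varepsilon)}{\omega},\qquad w\in[0,C].$$
The minimum and maximum of this function are $b$ and $\bar f$. It equals $b$ on $[\varepsilon T,C]$, so $F(z)=bz+O(\varepsilon)$ and $F(C)<1$. Extend it to a Lipschitz density with compact support.

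**Step 2: Age 2.** We use Lemma 3 with stage costs $H_t(z)=\zeta-a_t\mathbb E\min(z,w)$, where $a_1=a_2=a$. The numbers $\zeta$ and $a_0$ are chosen below. Then $J_3(x)=c_rx$ and
$$G_2'(z)=c-a+(a+\gamma c_r)F(z).$$
This increasing function vanishes at some $S=S^\circ+O(\varepsilon)$, and it equals $\lambda(z-S)$ on $[\varepsilon T,C]$.

Put $\sigma=S+\varepsilon\Gamma(0)/\lambda<S$, and choose $\zeta$ so that $G_2(S)=(c+c_r)\sigma$. Then $W_2(\sigma)=c_r\sigma$. Consequently,
$$J_2'(x)=\begin{cases}c_r,&x<\sigma,\\-c+\lambda(x-S)^+,&x\ge\sigma.\end{cases}$$

**Step 3: Age 1.** We have $G_1=G_2$ on $[0,\sigma]$. For $z\ge\sigma$,
$$G_1'(z)=\lambda(z-S)-\omega F(z-\sigma)+\gamma\lambda\,\mathbb E(z-S-w)^+.$$
Since $\omega F(\varepsilon y)=\varepsilon(\lambda y-\Gamma(y)+\Gamma(0))$, this gives
$$G_1'(\sigma+\varepsilon y)=\varepsilon\Gamma(y)+O(\varepsilon^2),\qquad0\le y\le T.$$
In particular, $G_1'(\sigma+\varepsilon T)>0$. Beyond that point $G_1'$ is increasing, because $\lambda>\omega b$. With $\Psi(y)=\int_0^y\Gamma$, we also have
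$$G_1(\sigma+\varepsilon y)=G_1(\sigma)+\varepsilon^2\Psi(y)+O(\varepsilon^3),\qquad0\le y\le T.\tag{A2}$$

On $[0,(2n+1)\pi]$, we have $\Psi(y)=\xi(y/2-\sin y)$, and $\Psi$ increases afterward. For $i=0,\dots,n-1$, the value $\Psi(2\pi i+\pi/3)$ is therefore strictly below both $\Psi(2\pi i)$ and the minimum of $\Psi$ on $[2\pi(i+1),T]$.

Put $x_i=\sigma+2\pi i\varepsilon$. For small $\varepsilon$ and all $x$ slightly larger than $x_i$, (A2) shows that every minimizer of $G_1$ on $[x,C]$ lies in $(x,x_{i+1})$. Resetting is strictly worse at these states, because $J_2\le J_3$ gives $W_1(x)\le W_2(x)<c_rx$. These $n$ intervals of states thus require $n$ different order-up-to levels.

**Step 4: Age 0.** The function $G_1$ decreases on $[0,\sigma]$ and increases on $[\sigma+\varepsilon T,C]$. By (A2), its minimum is $(c+c_r)S^\circ+O(\varepsilon)$. Hence
$$J_1(x)\ge c_rx-(c+c_r)(x-S^\circ)^+-O(\varepsilon).$$
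If we took $a_0=a$, then uniformly in $z$,
$$\begin{aligned}
G_0(z)&\ge G_2(z)-\omega\,\mathbb E(z-S^\circ-w)^+-O(\varepsilon)\\
&\ge(c+c_r)S^\circ+\tfrac12\lambda(z-S^\circ)^2-\tfrac12\omega b\big((z-S^\circ)^+\big)^2-O(\varepsilon)\\
&\ge(c+c_r)S^\circ-O(\varepsilon).
\end{aligned}$$
As a function of $a_0$, the quantity $W_0(0)=\min G_0$ is $C$-Lipschitz and tends to $-\infty$ as $a_0\to\infty$. It therefore vanishes at some
$$a_0\ge a+(c+c_r)S^\circ/C-O(\varepsilon).$$
Set $p=a_0$, $q(0)=0$, and $q(t)=a_0-a$ for $t\ge1$. The resulting water storage costs differ from our $H_t$ by the common constant $p\,\mathbb Ew-\zeta$. By Lemma 3, the optimal decisions are the same.

It remains to check that the states in Step 3 are reached. Almost everywhere, $J_1'$ equals $c_r$, $-c$, or $N_1'\le\gamma c_r$. Hence
$$G_0'(z)\le c-a_0+(a_0+\gamma c_r)F(z).$$
The ratio $(a_0-c)/(a_0+\gamma c_r)$ exceeds $bS^\circ$ by an amount bounded away from zero as $\varepsilon\to0$. Every optimal initial order therefore exceeds $\sigma+\varepsilon T$ for small $\varepsilon$. The next stock has density at least $b$ on each of the $n$ intervals. $\square$

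### Proof of Theorem 4

Let $C=1$, $M=4n+2$, and $r\ge4$. Put $x_i=r^{2(i-M-1)}$ for $i=1,\dots,M$, and define the increasing concave functions
$$A_{\rm odd}(x)=\sum_{i\text{ odd}}\frac{r^ix}{x+x_i},\qquad A_{\rm even}(x)=\sum_{i\text{ even}}\frac{r^ix}{x+x_i}.$$
Both are at most $2r^M$. For $x\in[x_i,4x_i]$, the $i$th term is at least $r^i/2$. All other terms together are at most
$$\sum_{j<i}r^j+4\sum_{j>i}r^{2i-j}\le7r^{i-1}.$$

Choose a smooth demand density with mass $\rho=r^{-M-1}$ on $[0,x_1]$, mass $r^{-i}$ on $[1-4x_i,1-3x_i]$ for each $i$, and the remaining mass on $[1,2]$. Set
$$H_0(z)=\frac{(1-z)^2}{x_1^2},\quad H_1(z)=\frac{z^2}{r},\quad R_0=0,\quad R_1=A_{\rm odd},\quad R_2=\frac{A_{\rm even}}{\gamma\rho}.$$
Assumptions 1–3 hold.

We first bound $v$. Consider the policy that fills to 1 after each reset. At age 1, it keeps the stock without ordering on $[3x_i,4x_i]$ for odd $i$, and resets everywhere else.

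A kept stock $x$ is at most $1/4$, so some of it survives only if $w\le x_1$. Keeping therefore costs at most $1/r+A_{\rm even}(x)$, including the discounted reset at age 2. Each of the $M$ intervals contributes at most $7/r$ in expected reset cost. Stocks near 1 contribute at most $2r^M\rho=2/r$, and an empty stock is reset for free. A cycle thus has expected discounted cost at most $(7M+3)/r$, and
$$v\le\frac{7M+3}{(1-\gamma)r}.$$

Now take a policy whose reset set at age 1 is a union of at most $n$ intervals. If its initial order is below $1-x_1$, it pays more than 1 immediately. Otherwise, its stock at age 1 lies in $I_i=[2x_i,4x_i]$ with probability at least $r^{-i}$.

The $2n+1$ intervals $[2x_{2j-1},4x_{2j}]$ are disjoint, so one of them contains no endpoint of the reset set. For that $j$, there are two cases.

- The policy resets throughout $I_i$ with $i=2j-1$. Its expected cost is at least $\gamma r^{-i}\cdot r^i/2=\gamma/2$.
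- The policy keeps throughout $I_i$ with $i=2j$. Whatever it orders, the next stock is at least $x_i$ with probability at least $\rho$. Its expected cost is at least $\gamma^2r^{-i}\rho R_2(x_i)\ge\gamma/2$.

Every such policy costs at least $\gamma/2$. Taking $r$ large proves the theorem. $\square$

## Appendix B: Statement and Proof of Lemmas

**Lemma 1.** *Let $V$ be regular, let $\mu([0,x])=V'(x)$, and let $U(z)=\mathbb EV((z-w)^+)$. Then*
$$U'(z)=\int_0^zf(z-y)V'(y)\,dy=\int_0^z(f*\mu)(y)\,dy.$$
*For $z\in[0,C)$, the function $g_z(y)=(\bar f-f(z-y))\mathbf 1(y\le z)$ belongs to $\mathcal G$, and*
$$(f*\mu)(z)=f(0)V'(z)+\int_0^zf'(z-y)V'(y)\,dy,\tag{B1}$$
$$(f*\mu)(z)=\bar fV'(z)-\int g_z\,d\mu.\tag{B2}$$

*Proof.* We have $U(z)=V(0)+\int_0^zF(z-y)V'(y)\,dy$. Differentiation gives the first formula for $U'$, and Fubini's theorem gives the second. For (B1), substitute $f(z-y)=f(0)+\int_y^zf'(z-x)\,dx$ and exchange the integrals. Identity (B2) follows from $\mu([0,z])=V'(z)$. Finally, $0\le g_z\le\Delta$ and $\int g_z=\int_0^z(\bar f-f)\le\bar fC-F(C)$. $\square$

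**Lemma 2.** *For a finite nonnegative measure $\nu$ on $[0,C)$, we have $\|(f*\nu)\,dz\|\le F(C)\|\nu\|$.*

*Proof.* The case $F(C)=0$ is immediate. For $g\in\mathcal G$, put $\tilde g(y)=\int_y^Cg(z)f(z-y)\,dz$. Then $0\le\tilde g\le F(C)\Delta$ and $\int\tilde g=\int gF\le F(C)\int g$. So $\tilde g/F(C)\in\mathcal G$, and
$$\int g\,(f*\nu)\,dz=\int\tilde g\,d\nu\le F(C)\|\nu\|.\qquad\square$$

**Lemma 3.** *Run the backward recursion in (2) with $v=0$ and stage costs $H_t$ of either sign, and suppose that it gives $W_0(0)=0$. If a common constant $b$ is added to every $H_t$, the resulting instance has optimal costs $J_t+b/(1-\gamma)$ and the same minimizing actions. In particular, the stage costs can be made nonnegative.*

*Proof.* Adding $b$ to each $H_t$ and $b/(1-\gamma)$ to each $J_t$ raises $N_t$, $W_t$, and $v$ by $b/(1-\gamma)$. Thus (2) still holds, and its solution is unique. $\square$
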